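\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}

\begin{document}
\title{Ill-Posedness in an Anisotropic Two-Crowd Model,\\ with and without Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
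In anisotropic versions of Hughes' model, each of two crowds follows time-optimal paths and slows down when its direction disagrees with that of the other. For the model of Jiang et al., Cartee and Vladimirsky found a range of ``safe'' densities on which the pointwise direction game has a unique Nash equilibrium. We show that the time-dependent model is ill-posed inside this range. For counterflow in a straight corridor, generic positive safe densities of class $C^m$ are not the initial data of any $C^\sigma$ solution with $\sigma>m/2$. With added diffusion $\eps\Delta\rho$, classical solutions need not be unique. In a symmetric corridor with slightly curved exits, we give small $C^\infty$ data that have a continuum of short-time classical solutions for every sufficiently small $\eps$. For these data, short-time uniqueness of symmetric solutions fails below, and holds above, an explicit number of derivatives proportional to $1/\eps$, up to a relative error that can be prescribed in advance.
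\end{abstract}

\noindent\textbf{Key words.} pedestrian dynamics, Hughes' model, Hamilton-Jacobi-Isaacs equations, lane formation, loss of hyperbolicity, non-uniqueness

\noindent\textbf{AMS subject classifications.} 35R25, 35A02, 35L65, 49N90, 91D10.

\section{Introduction.}
Counterflow is a standard test for macroscopic models of pedestrian traffic. In the approach introduced by Hughes \cite{Hughes}, each crowd is described by a density obeying a conservation law, and its pedestrians keep replanning their quickest paths based on the current densities. Jiang et al.\ \cite{Jiang} added a penalty for walking against the other crowd. Simulations of their model produce lanes resembling those in real crowds \cite{Xiong,CV}. It is natural to ask whether there is a well-defined solution for such simulations to approximate.

Cartee and Vladimirsky \cite{CV} took the first step. They observed that the two crowds choose their directions by playing a non-zero-sum game, and they found a range of ``safe'' densities on which this game has a unique Nash equilibrium at each point, once the gradients of both value functions are given. They left aside the well-posedness of the evolution. We show that it fails inside the safe range, both for the original model and after diffusion is added to the conservation laws.

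Related results point in both directions. One-dimensional models with prescribed opposite directions are hyperbolic at low densities and lose this property at higher ones \cite{BN,GM}; diffusion is a usual remedy \cite{ADM}. Lanes whose width is set by the mesh were reported for a different two-dimensional model in \cite{ABDM}. For a single crowd, Hughes' model is well-posed when both the conservation law and the Eikonal equation are regularized \cite{HPW,Rached}. For two species, non-uniqueness of \emph{weak} solutions was recently proved for degenerate cross-diffusion systems with given drifts \cite{EP,CJSY}. In our example the diffusion is linear and non-degenerate, the data are $C^\infty$, and the solutions are classical.

The model and our two theorems are stated in section \ref{s:model}. In section \ref{s:inviscid} we show that, for every pair of positive safe densities, nearly head-on flows are not hyperbolic. Counterflow in a corridor always contains a head-on point, and we deduce that generic $C^m$ data have no solution retaining more than half of their derivatives. The principle that non-hyperbolicity costs half of the derivatives is due to M\'etivier \cite{Metivier}; see also \cite{NT}. We give a direct proof because half of our equations contain no time derivative.

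The diffusive model fails for a different reason. Pedestrians react to congestion along their entire future path, so route choice contributes a term of the \emph{same order} as the diffusion. For perturbations that separate the crowds, this term has the sign of backward diffusion. If the paths converge toward the exits, a narrow perturbation downstream also creates a wider one upstream. Repeating this back and forth lets a pattern emerge from zero width in finite time. A caricature is
\[
r_t=\eps r_{yy}-\phi_{yy},\qquad \phi(t,y)=\int_0^1 r(t,\lambda y)\,d\lambda,
\]
which is solved by $r=t^{1/(2\eps)}\,\partial_y^2\bigl(t^{-1/2}e^{-y^2/(4\eps t)}\bigr)$. About $1/\eps$ spatial derivatives of this solution tend to zero as $t\to0$.

In sections \ref{s:high} and \ref{s:nonunique} we establish this behavior for the full nonlinear model, for a family of symmetric low-density data. We also locate the regularity at which uniqueness returns. The passage from a growing self-similar mode to nonlinear non-uniqueness follows the strategy developed for the Navier-Stokes equations in \cite{JS,ABC}, though here the background is smooth and unforced. The regularity threshold is analogous to those in radial point estimates \cite[Appendix E]{DZ}. Limitations and open questions are discussed in section \ref{s:conclude}.

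\section{Two-crowd formulation and main results.}\label{s:model}
Let $\rho=(\rho^A,\rho^B)$ be the densities, $u^A=(\cos a,\sin a)$ and $u^B=(\cos b,\sin b)$ the directions of motion, and $\psi=a-b$. We fix $\alpha,\beta>0$ and normalize the free speed to one. The speeds of the two crowds in \cite{Jiang,CV} are $1/g$ and $1/h$, where
\[
g=e^{\alpha(\rho^A+\rho^B)^2+k(1-\cos\psi)},\quad
h=e^{\alpha(\rho^A+\rho^B)^2+l(1-\cos\psi)},\qquad
k=\beta(\rho^B)^2,\quad l=\beta(\rho^A)^2 .
\]
The densities are \emph{safe} if $k+l<1$; this is the criterion of \cite{CV}. With exits $\Gamma^A,\Gamma^B$ and diffusion $\eps\ge0$, the model is
\begin{gather}
\rho^A_t+\nabla\cdot(\rho^Au^A/g)=\eps\Delta\rho^A,\qquad
\rho^B_t+\nabla\cdot(\rho^Bu^B/h)=\eps\Delta\rho^B,\label{eq:cons}\\
\max_{|u|=1}\frac{-\nabla\varphi^A\cdot u}{g(\rho,u,u^B)}=1,\qquad
\max_{|u|=1}\frac{-\nabla\varphi^B\cdot u}{h(\rho,u^A,u)}=1,\qquad
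\varphi^i=0\ \text{ on }\Gamma^i,\label{eq:HJI}
\end{gather}
where the maxima are attained at $u^A$ and $u^B$ respectively. The original model has $\eps=0$.

Write $c=\cos\psi$ and $s=\sin\psi$. The first-order optimality conditions in \eqref{eq:HJI} are
\begin{equation}\label{eq:PQ}
-\nabla\varphi^A=P:=g\,[(1+kc)u^A-ku^B],\qquad
-\nabla\varphi^B=Q:=h\,[(1+lc)u^B-lu^A].
\end{equation}
For safe densities $g+g_{\psi\psi}=g(1+kc+k^2s^2)>0$, and similarly for $h$. So the velocity profiles are strictly convex, and \eqref{eq:PQ} is also sufficient. Let $\perp$ denote rotation by $\pi/2$. Since $cu^A-u^B=s\,u^{A\perp}$, at fixed $\rho$ we have
\begin{equation}\label{eq:dP}
\begin{aligned}
dP&=g\,\bigl[u^{A\perp}\bigl((1+kc)\,da+k^2s^2\,d\psi\bigr)-k\,u^{B\perp}db\bigr],\\
dQ&=h\,\bigl[u^{B\perp}\bigl((1+lc)\,db-l^2s^2\,d\psi\bigr)-l\,u^{A\perp}da\bigr].
\end{aligned}
\end{equation}

\subsection{A straight corridor without diffusion.}
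Let $\Omega$ be a rectangle whose right side is $\Gamma^A$ and whose left side is $\Gamma^B$. A \emph{$C^\sigma$ solution} consists of $\rho,u^A,u^B$ in the H\"older class $C^\sigma([0,T]\times\bar\Omega)$ such that \eqref{eq:cons} holds in distributions, \eqref{eq:HJI} holds at each time with nonnegative $\varphi^i\in C^1(\bar\Omega)$, and $u^i$ does not point out of $\Omega$ on the three sides other than $\Gamma^i$. We impose no boundary condition on $\rho$, so the next result covers every choice of inflow.

\begin{theorem}\label{t:nonexist}
Let $\eps=0$, let $m\ge1$ be an integer, and let $\mathcal O\subset C^m(\bar\Omega;\Rbb^2)$ be the open set of densities that are safe and have both components positive on $\bar\Omega$. For $\rho_0$ in a dense $G_\delta$ subset of $\mathcal O$, there is no $C^\sigma$ solution with $\rho(0)=\rho_0$, for any $\sigma>m/2$ and any $T>0$.
\end{theorem}

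\subsection{A corridor with curved exits and diffusion.}
For small $\kappa>0$ put $L(y)=1+\kappa(1-\cos y)$, and consider the room
\[
\{(xL(y),\,y):\ |x|<1,\ |y|<\pi\},\qquad \Gamma^A=\{x=1\},\quad\Gamma^B=\{x=-1\}.
\]
Both exits have curvature $\kappa$ on the axis $y=0$. We use $(x,y)$ as coordinates and take $\rho=0$ at the open ends $x=\pm1$. A solution is \emph{symmetric} if it is $2\pi$-periodic in $y$ and invariant under reflection in the axis. It then has no flux through the walls $y=\pm\pi$, and we regard it as defined on $\Sigma=(-1,1)\times\Rbb/2\pi\mathbb Z$.

The \emph{order} of $\partial^I=\partial_t^{i_0}\partial_x^{i_1}\partial_y^{i_2}$ is $|I|=2i_0+i_1+i_2$. A solution is of class $\mathcal C^m$ if the derivatives of $\rho,u^A,u^B$ of order at most $m$ are continuous on $[0,T]\times\bar\Sigma$.

Fix a tolerance $0<\eta<1/10$. Let $y_0=\arccos(1-\eta/8)$ and $Z=(-1,1)\times(-y_0,y_0)$. Let $\chi\in C_c^\infty(Z)$ be even in $y$, with $0\le\chi\le1$ and $\chi(x,0)=1$ for $|x|\le1/2$.

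\begin{theorem}\label{t:nonunique}
For every sufficiently small $\kappa>0$ there is $\delta_0>0$ such that, for $0<\delta\le\delta_0$, the densities $\rho_0=(\delta\chi,\delta\chi)$ have $C^\infty$ direction fields $u_0=(u_0^A,u_0^B)$ satisfying \eqref{eq:HJI}, with the following properties. Let $0<\eps\le\eta\beta\delta^2/4$, and set
\[
N_*=\frac{4\beta\delta^2}{\kappa\,\eps}.
\]
\begin{enumerate}
\item[(a)] For some $T>0$ there is a continuum of symmetric classical solutions with initial state $(\rho_0,u_0)$, of class $\mathcal C^m$ for all $m\le(1-\eta)N_*$. No two have the same densities on any interval $[0,T']$. In each of them the densities are nonnegative and safe, and $\varphi^A,\varphi^B$ are the true minimal travel times. At each time, the directions are the only symmetric solution of \eqref{eq:HJI} in a fixed $C^1$ neighborhood of $u_0$.
\item[(b)] For each integer $m\ge(1+\eta)N_*$ there is a short-time symmetric $\mathcal C^m$ solution with initial state $(\rho_0,u_0)$. Any two such solutions agree on some interval $[0,T']$.
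\end{enumerate}
\end{theorem}

The last assertion of (a) shows that the solutions do not separate by selecting different equilibria of the direction game.

\section{Non-existence without diffusion.}\label{s:inviscid}
For $\eps=0$, the state $w=(\rho^A,\rho^B,a,b)$ satisfies \eqref{eq:cons} and $\operatorname{curl}P=\operatorname{curl}Q=0$. We write these four equations as
\begin{equation}\label{eq:sys}
\sum_{\nu=0}^2\partial_\nu F_\nu(w)=0,\qquad \partial_0=\partial_t,\quad F_0(w)=(\rho^A,\rho^B,0,0)^T.
\end{equation}
The symbol is $\mathsf F(\tau,\xi)=\tau F_0'+\xi_1F_1'+\xi_2F_2'$. If its last two rows can be solved for $(da,db)$, the first two reduce to $(\tau+\mathsf A(\xi))\,d\rho=0$ with a real $2\times2$ matrix $\mathsf A$. We call a state \emph{unstable} if, for some $\xi\in\Rbb^2$, this reduction is possible and $\mathsf A(\xi)$ has non-real eigenvalues.

\subsection{Nearly head-on flows.}
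\begin{lemma}\label{l:unstable}
Let $\bar\rho$ be safe with positive components. Every state with $(\rho,\psi)$ sufficiently close to $(\bar\rho,\pi)$ and $\psi\ne\pi$ is unstable.
\end{lemma}

\begin{proof}
Fix $\mu\ne0,-1$ and take $\xi=u^{A\perp}+s\mu\,u^A$. Then $\xi\cdot u^A=s\mu$ and $\xi\cdot u^B=s(c\mu-1)$, while $\xi\cdot u^{A\perp}=1$ and $\xi\cdot u^{B\perp}\to-1$ as $\psi\to\pi$. We use the unknowns $p=(\xi\cdot u^A)\,da$ and $q=-(\xi\cdot u^B)\,db$. At $\psi=\pi$ we have $P=gu^A$ and $Q=hu^B$. By \eqref{eq:dP}, the equations $\xi\times dP=\xi\times dQ=0$ converge to
\begin{equation}\label{eq:limit}
\begin{pmatrix}1-k&k\\ l&1-l\end{pmatrix}\begin{pmatrix}p\\q\end{pmatrix}=Y(\rho)\,d\rho,\qquad
Y(\rho)=\begin{pmatrix}z&z+4\beta\rho^B\\ z+4\beta\rho^A&z\end{pmatrix}.
\end{equation}
Here $z=2\alpha(\rho^A+\rho^B)$, and $Y$ is the Jacobian of $(\log g,\log h)$ in $\rho$ at $\psi=\pi$. The matrix on the left has determinant $1-k-l>0$. So $(p,q)^T=S\,d\rho$, where
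\[
\det S<0,\qquad S_{12}=z+\frac{4\beta\rho^B(1-l)}{1-k-l}>0,\qquad S_{21}=z+\frac{4\beta\rho^A(1-k)}{1-k-l}>0 .
\]
Multiplying the linearized conservation laws by $s$, we find
\[
s\,\mathsf A(\xi)\to\diag(d_1,d_2)\,S,\qquad d_1=\frac{\rho^A}{g\mu},\quad d_2=-\frac{\rho^B}{h(1+\mu)} .
\]
The eigenvalues of the limit are non-real when $(d_1S_{11}-d_2S_{22})^2+4d_1d_2S_{12}S_{21}<0$. This quadratic form in $(d_1,d_2)$ has determinant $4S_{12}S_{21}\det S<0$, so it is negative on a nonempty open cone. As $\mu$ varies, $d_2/d_1$ takes all but two real values. We can therefore choose $\mu$ to make the form negative at $\bar\rho$, and the lemma follows by continuity.
\end{proof}

\subsection{A restriction on the initial data.}
We may assume $m<2\sigma<m+1$. By a \emph{wavelet} we mean a nonzero Schwartz function $\Psi:\Rbb^2\to\mathbb C^2$ whose Fourier transform is supported in a closed disc not containing the origin. We will show that the existence of a solution implies
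\begin{equation}\label{eq:wavelet}
\lambda^2\int_\Omega\Psi(\lambda(\x-\x_0))\cdot\rho_0(\x)\,d\x=O(\lambda^{-2\sigma})\qquad(\lambda\to\infty)
\end{equation}
for some wavelet and some $\x_0\in\Omega$.

\begin{lemma}\label{l:gain}
Consider four equations of the form \eqref{eq:sys}, with smooth $F_\nu$, for $d\le4$ unknowns whose first two are $\rho$. Let $w$ be a $C^\sigma$ weak solution for $t\ge0$ near $(0,\x_0)$, with $\rho_0\in C^m$, and evaluate $\mathsf F$ at $w(0,\x_0)$. Suppose that on a disc of nonzero $\xi$ there are a smooth function $\tau(\xi)$ and a smooth row vector $\ell(\xi)$ with
\[
\operatorname{Im}\tau>0,\qquad \ell\,\mathsf F(\tau,\xi)=0,\qquad(\ell_1,\ell_2)\ne0 .
\]
Suppose also that some $d\times d$ minor of $\mathsf F(\cdot,\xi)$ is nonzero at $\tau(\xi)$ throughout the disc, or has a simple zero there throughout the disc. Then \eqref{eq:wavelet} holds for some wavelet.
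\end{lemma}

\begin{proof}
Put $\x_0=0$ and $\z=(t,\x)$. Consider row vectors
$\Xi=\int e^{i\xi\cdot\x+i\tau(\xi)t}\mathsf p(t,\xi)\,d\xi$,
where $\mathsf p$ is a polynomial in $t$ with coefficients smooth and compactly supported in the disc. These functions decay rapidly in $t\ge0$, and all their moments in $\x$ vanish. Their class is closed under differentiation and multiplication by polynomials.

The map $\Xi\mapsto\sum_\nu\partial_\nu\Xi\,F_\nu'(w(0))$ is onto the $d$-vectors in this class. Indeed, the cofactors of the given minor reduce the problem to a scalar ODE in $t$ with constant coefficients and polynomial right-hand side. By assumption, this ODE has a polynomial solution that is smooth in $\xi$.

Let $w'$ be the Taylor polynomial of $w$ at the origin, so that $w-w'=O(|\z|^\sigma)$ and
\begin{equation}\label{eq:taylor}
F_\nu(w)=F_\nu(w')+F'_\nu(w')(w-w')+O(|\z|^{2\sigma}).
\end{equation}
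Let $\Xi_0$ have amplitude $\ell(\xi)$ times a bump function. Solving order by order, we find $\Xi=\sum_{j=0}^m\lambda^{-j}\Xi_j$ such that $\sum_\nu\partial_\nu\Xi(\z)F_\nu'(w'(\z/\lambda))=O(\lambda^{-m-1})$, with rapid decay in $\z$.

We test \eqref{eq:sys} against $\lambda^2\Xi(\lambda\z)$, multiplied by a fixed cutoff. The cutoff and the smooth first term of \eqref{eq:taylor} contribute $O(\lambda^{-\infty})$. The second term contributes $O(\lambda^{-m-1})$ and the third $O(\lambda^{-2\sigma})$. So the boundary term at $t=0$ is $O(\lambda^{-2\sigma})$. In that term, $\Xi_1,\dots,\Xi_m$ contribute $O(\lambda^{-m-1})$, since $\rho_0\in C^m$. This proves \eqref{eq:wavelet} with $\Psi$ equal to the first two components of $\Xi_0(0,\cdot)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:nonexist}.}
Suppose a solution exists, and consider it at $t=0$. The second component of $u^A$ is nonnegative on the bottom wall and nonpositive on the top wall. It therefore vanishes at some point of $\Gamma^B$, where $u^A=(1,0)$. There $Q_2=0$ and $Q_1\le0$, because $\varphi^B\ge0$ vanishes on $\Gamma^B$. Now \eqref{eq:PQ} and $Q\cdot u^B=h>0$ give $u^B=(-1,0)$. Thus $\psi=\pi$ at this point, and Lemma \ref{l:unstable} leaves two cases.

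In the first, the state at some interior point is unstable. Then $\det\mathsf F$ has a simple zero with $\operatorname{Im}\tau>0$ for an open set of $\xi$. Its left null vector has $(\ell_1,\ell_2)\ne0$, since the last two rows are independent. So Lemma \ref{l:gain} applies.

In the second, $\psi\equiv\pi$ on an open set. There the time-independent function $(\rho_0,a|_{t=0})$ solves
\[
\rho_t=0,\qquad\operatorname{curl}(gu^A)=\operatorname{curl}(hu^A)=0,
\]
with $g,h$ evaluated at $\psi=\pi$. Take $\tau=i$ and $\xi$ neither parallel nor orthogonal to $u^A(0,\x_0)$. The first three rows of the symbol have determinant $\tau^2g\,\xi\cdot u^A\ne0$. The third row divided by $g$, minus the fourth divided by $h$, is $-(\xi\cdot u^{A\perp})\,d\log(g/h)$. Since $\log(g/h)=2(k-l)$, this is a nonzero combination of the first two rows. So Lemma \ref{l:gain} applies with $d=3$.

It remains to show that \eqref{eq:wavelet} fails generically. For $\xi\in\mathbb Q^2\setminus\{0\}$, a coordinate vector $e$, and an integer $j\ge3$, let $\mathcal O_{\xi,e,j}$ consist of those $\rho_0\in\mathcal O$ for which there are $\lambda>j$ and $f$ with
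\[
\|f\|_{C^{m+1}}<\log\lambda,\qquad
\Bigl\|\rho_0-f-\frac{\cos(\lambda\xi\cdot\x)}{\lambda^m\log\lambda}\,e\Bigr\|_\infty<\lambda^{-m-1}.
\]
This set is open. It is dense because smooth functions are dense and the oscillating term tends to zero in $C^m$. Let $\rho_0$ lie in all of these sets. Given any wavelet, choose $\xi,e$ with $\hat\Psi(\xi)\cdot e\ne0$; then $\hat\Psi(-\xi)=0$. For every $\x_0\in\Omega$, along a sequence $\lambda\to\infty$, the left side of \eqref{eq:wavelet} has modulus
\[
\frac{|\hat\Psi(\xi)\cdot e|}{2\lambda^m\log\lambda}+O(\lambda^{-m-1}\log\lambda).
\]
This contradicts \eqref{eq:wavelet}, as $2\sigma>m$. \qed

\section{The diffusive model at high regularity.}\label{s:high}
We now work in the setting of Theorem \ref{t:nonunique}. The constants in $O(\kappa)$ and $O(\kappa^2)$ depend only on $\alpha$ and $\beta$. Other constants may depend on everything except $T\le1$. Our assumption on $\eps$ says that $\eta N_*\ge16/\kappa$, so $\eta N_*$ is large.

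\subsection{Diagonal form and the initial state.}
Let $J=\diag(-1,1)$. The following lemma is proved in Appendix \ref{a:normal}.

\begin{lemma}\label{l:normal}
For small $\kappa$ and $\rho$, and $(a,b)$ near $(0,\pi)$, a smooth change of unknowns $(a,b)\mapsto R=(R^A,R^B)$ turns \eqref{eq:cons}--\eqref{eq:HJI} into
\begin{gather}
\rho_t-\eps\Delta\rho-KR_y-E_1=0,\label{eq:N1}\\
JR_x+\Lambda R_y-G^x\rho_x-G^y\rho_y-E_2=0,\label{eq:N2}\\
\rho|_{x=\pm1}=0,\qquad R^A|_{x=1}=R^B|_{x=-1}=0,\label{eq:BC}
\end{gather}
where $\Delta=L^{-2}\partial_x^2+(\partial_y-xL'L^{-1}\partial_x)^2$. The coefficients are smooth functions of $(x,y,\rho,R)$ independent of $\eps$, except that $E_1$ also depends on $\nabla\rho$; it vanishes when $\rho$ and $\nabla\rho$ do. The matrix $\Lambda$ is diagonal. For $\rho\equiv0$, \eqref{eq:N2} consists of two uncoupled conservation laws. The system is invariant under $(y,R)\mapsto(-y,-R)$. Finally, with $Y$ as in \eqref{eq:limit},
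\[
|K-\diag(\rho)|+|G^x|+|G^y-Y(\rho)|\le C(\alpha,\beta)\,|\rho|\,(\kappa+|\rho|+|R|).
\]
\end{lemma}

From now on $w=(\rho,R)$, and $\cN(w)$ denotes the left sides of \eqref{eq:N1}--\eqref{eq:N2}. Symmetric solutions have $\rho$ even and $R$ odd in $y$. All constructions below preserve these parities. A subscript $0$ on a coefficient means evaluation at the initial state $w_0=(\rho_0,R_0)$. We write the linearization of \eqref{eq:N2} in $R$ at $w_0$ as $J\partial_x+\Lambda_0\partial_y+D_0$, and put
\[
M=\begin{pmatrix}\alpha&\alpha+\beta\\ \alpha+\beta&\alpha\end{pmatrix}.
\]
Its eigenvalues are $2\alpha+\beta$ and $-\beta$. The negative one belongs to the vector $(1,-1)$, which separates the crowds.

\begin{lemma}\label{l:initial}
For small $\kappa$ and $\delta\le\delta_0(\kappa)$, problem \eqref{eq:N2}--\eqref{eq:BC} with $\rho=\rho_0$ has an odd $C^\infty$ solution $R_0$, for which
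\begin{equation}\label{eq:coef}
\begin{gathered}
\Lambda_0=\kappa\sin y\,\Id+O(\kappa^2)\ \text{ in }C^1,\qquad D_0=\kappa\cos y\,\Id+O(\kappa^2),\\
K_0=\delta\chi\,(\Id+O(\kappa)),\qquad G_0^x=\delta\chi\,O(\kappa),\qquad G_0^y=4\delta\chi\,(M+O(\kappa)).
\end{gathered}
\end{equation}
Let $\Lambda$ be diagonal with $\|\Lambda-\Lambda_0\|_{C^1(\bar\Sigma)}\le\kappa^2$, and let
$\cT_j=J\partial_x+\Lambda\partial_y+j\,(\partial_y\Lambda_0)+D_0$ for $j\ge0$.
If $W$ and $\cT_jW$ are in $L^2(\Sigma)$, and $W^A|_{x=1}=W^B|_{x=-1}=0$, then
\begin{gather}
\int_ZW\cdot\cT_jW\ \ge\ \bigl(j+\tfrac12\bigr)\bigl(1-\tfrac\eta4\bigr)\kappa\int_Z|W|^2,\label{eq:coercive}\\
\|W\|_{L^2(\Sigma)}\le C_j\|\cT_jW\|_{L^2(\Sigma)}.\label{eq:global}
\end{gather}
\end{lemma}

\begin{proof}
For $\delta=0$ the value functions are the distances to the exits, which are smooth in $(\kappa,x,y)$. Then $R=O(\kappa)$. The characteristics are the normals to the exits, so $\Lambda_0=\kappa\sin y\,\Id+O(\kappa^2)$. The conservation form gives $D_0=\partial_y\Lambda_0$.

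For small $\delta$ we seek a correction $V$ to this solution. We freeze $\Lambda$ at the previous iterate $\hat V$ and keep on the left the diagonal zeroth-order term for $\delta=0$. This gives two scalar transport equations with right side $O(\delta+\|\hat V\|_{H^5}^2)$ in $H^5$. The iteration preserves an $H^5$ ball of radius $O(\delta)$ and contracts in $L^2$. We obtain $R_0\in H^5$, and Lemma \ref{l:normal} gives \eqref{eq:coef}.

To prove \eqref{eq:coercive}, mollify in $y$ and integrate by parts. The terms at $x=\pm1$ are nonnegative by the boundary conditions. Those at $y=\pm y_0$ are nonnegative because $\pm\Lambda>0$ there. What remains is the quadratic form of
$j\partial_y\Lambda_0+D_0-\frac12\partial_y\Lambda=(j+\frac12)\kappa\,(\cos y\,\Id+O(\kappa))$.
Next, the off-diagonal part of $D_0$ is supported in $Z$. So the scalar transport estimate gives $\|W\|\le C(\|\cT_jW\|+\|W\|_{L^2(Z)})$, and \eqref{eq:global} follows.

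Both estimates survive if the off-diagonal part of $D_0$ is multiplied by a number in $[0,1]$. Differentiating in $y$ and using the equation for $W_x$ gives the same bound in $H^1$. By the method of continuity, $\cT_j$ with $\Lambda=\Lambda_0$ is solvable in $H^1$. If $R_0\in H^j$ with $j\ge5$, then differentiating \eqref{eq:N2} shows that $\cT_j\partial_y^jR_0\in H^1$. Hence $\partial_y^jR_0\in H^1$, and \eqref{eq:N2} gives $R_0\in H^{j+1}$.
\end{proof}

\subsection{Function spaces.}
For an integer $n$ and a real $q$, let $X^{n,q}$ have the norm
\[
\|f\|_{n,q}^2=\sum_{|I|\le n}\int_0^T\!\!\int_\Sigma t^{|I|-q}\,|\partial^If|^2 .
\]
Thus $n$ counts derivatives and $q$ measures vanishing at $t=0$. Clearly $\|f\|_{n,q}\le T^{1/2}\|f\|_{n,q+1}$. Sobolev's inequality on boxes of size $t\times\sqrt t\times\sqrt t$ and Leibniz's rule give
\begin{align}
|\partial^If|&\le C\,t^{(q-2-|I|)/2}\|f\|_{n,q}&&(|I|\le n-4),\label{eq:sob}\\
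\|ff'\|_{n,q+q'-2}&\le C\|f\|_{n,q}\|f'\|_{n,q'}&&(n\ge9).\label{eq:prod}
\end{align}

A \emph{small coefficient of order $n\ge9$} is a sum $e=e_1+e_2$, where $e_1$ is bounded in $C^n$ and vanishes at $t=0$, and $e_2$ is bounded in $X^{n,4}$. It is $O(T^{1/2})$ in $C^1(\bar\Sigma)$. The same use of \eqref{eq:sob} shows that
\begin{equation}\label{eq:small}
\|ef\|_{n,n}+\sum_{|I|\le n}\bigl\|t^{(|I|-n)/2}[\partial^I,e]f_y\bigr\|_{L^2}\le CT^{1/2}\|f\|_{n,n}.
\end{equation}
By the chain rule, perturbing the arguments of a smooth function by small coefficients changes it by a small coefficient.

For even $n$, Hardy's inequality and interpolation identify $X^{n,n}$ with the functions in the parabolic Sobolev space $H^{n,n/2}$ whose initial traces all vanish. An equivalent norm is $\sum_i\|\partial_t^if\|_{L^2H^{n-2i}}$. We use the classical regularity theorem for the heat equation \cite[Chapter 4]{LM} in this form:
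\begin{equation}\label{eq:heat}
\partial_t-\eps\Delta:\ \{r\in X^{n,n}:r|_{x=\pm1}=0\}\to X^{n-2,n-2}\quad\text{is an isomorphism for even }n\ge2,
\end{equation}
with bounds independent of $T\le1$. Our spaces of perturbations and right-hand sides are
\[
\cW^{n,q}=\{(r,V)\in X^{n,q}\times X^{n-1,q-1}\text{ satisfying \eqref{eq:BC}}\},\qquad
\cF^{n,q}=X^{n-2,q-2}\times X^{n-1,q-1}.
\]

\subsection{The linear estimate.}
By \eqref{eq:coercive}, each $y$-derivative adds damping to the transport equations. After about $N_*$ derivatives, this makes route choice weaker than diffusion. Let $n_0$ be the least even integer with $n_0\ge(1+\eta/2)N_*$.

\begin{proposition}\label{p:linear}
Let $n\ge n_0$ be even, and let $\Lambda-\Lambda_0$ be a diagonal small coefficient of order $n-1$. For small $T$ and every $(f,F)\in\cF^{n,n}$, the system
\begin{equation}\label{eq:lin}
r_t-\eps\Delta r-K_0V_y=f,\qquad \cT_0V-G_0^xr_x-G_0^yr_y=F
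\end{equation}
has a unique solution in $\cW^{n,n}$, and $\|(r,V)\|_{\cW^{n,n}}\le C\|(f,F)\|_{\cF^{n,n}}$.
\end{proposition}

\begin{proof}
Unmarked norms are in $L^2((0,T)\times\Sigma)$, and $\|\cdot\|_Z$ is the norm in $L^2((0,T)\times Z)$. We write $\cE$ for any term of size at most $C\|(f,F)\|_{\cF^{n,n}}+CT^{1/2}\|r\|_{n,n}$.

\emph{Step 1: the transport equation.} The difference between $\partial_t^i\partial_y^j\cT_0V$ and $\cT_j\partial_t^i\partial_y^jV$ consists of lower-order derivatives of $V$ and a commutator as in \eqref{eq:small}. With the weights of $X^{n-1,n-1}$, both are $O(T^{1/2})\|V\|_{n-1,n-1}$. We apply \eqref{eq:global} at each time, and use the equation to replace $x$-derivatives by $y$-derivatives. This bounds $\cT_0^{-1}$ on $X^{n-1,n-1}$. Solvability there follows from the scalar case by continuity, as in Lemma \ref{l:initial}. With $W=\partial_y^{n-1}V$, the same computation gives
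\begin{equation}\label{eq:step1}
\|\partial_t^iV\|_{L^2H^{n-1-2i}}\le C\|\partial_t^ir\|_{L^2H^{n-2i}}+\cE,\qquad
\|V\|_{L^2H^{n-1}(Z)}\le C\|W\|_Z+\cE .
\end{equation}

\emph{Step 2: reduction to $W$.} The first equation in \eqref{eq:lin} and the first bound in \eqref{eq:step1} control each time derivative of $r$ by the preceding one. So $\|r\|_{n,n}\le C\|r\|_{L^2H^n}+\cE$. The source $K_0V_y$ has compact support in $Z$, so it takes values in the domain of the power $(n-2)/2$ of the Dirichlet Laplacian. We use the spectral theorem for this source and \eqref{eq:heat} for $f$. This gives $\|r\|_{L^2H^n}\le C\|K_0V_y\|_{L^2H^{n-2}}+\cE$, and hence
\begin{equation}\label{eq:step2}
\|r\|_{n,n}\le C\|W\|_Z+\cE .
\end{equation}

\emph{Step 3: the bound on $W$.} Let $\zeta=\partial_y^{n-2}r$ and $\Delta^\flat=\partial_x^2+\partial_y^2$. Then $\zeta$ has zero initial and boundary values, and
\[
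\zeta_t-\eps\Delta^\flat\zeta=\delta\chi(\Id+O(\kappa))W+O(\kappa)\,\eps\nabla^2\zeta+\cE .
\]
Since $\|\eps\nabla^2\zeta\|\le\|\zeta_t-\eps\Delta^\flat\zeta\|$, we get $\|\eps\nabla^2\zeta\|\le2\delta\|\chi W\|+\cE$. Let $\Theta=-\eps\partial_y^2(\partial_t-\eps\Delta^\flat)^{-1}$. Expanding in eigenfunctions of $\Delta^\flat$ shows that $\|\Theta\|\le1$ and $\langle\Theta v,v\rangle\ge0$. Diagonalizing $M$ then gives $\langle M\Theta v,v\rangle\ge-\beta\|v\|^2$. We have
\[
\|\eps\zeta_{yy}+\delta\,\Theta(\chi W)\|\le O(\kappa)\,\delta\|\chi W\|+\cE,\qquad
\cT_{n-1}W=G_0^x\zeta_{xy}+G_0^y\zeta_{yy}+\cE .
\]
Pair the last equation with $W$ on $Z$. By \eqref{eq:coef} and \eqref{eq:coercive},
\[
\bigl(n-\tfrac12\bigr)\bigl(1-\tfrac\eta4\bigr)\kappa\|W\|_Z^2
\le\frac{4\delta^2}{\eps}(\beta+O(\kappa))\|\chi W\|^2+\cE\|W\|_Z
\le\kappa N_*\bigl(1+\tfrac\eta8\bigr)\|W\|_Z^2+\cE\|W\|_Z .
\]
Since $n\ge n_0$ and $\eta N_*$ is large, the coefficient on the left is larger. Thus $\|W\|_Z\le\cE$, and \eqref{eq:step2} gives the estimate for small $T$.

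The estimate is uniform when $K_0$ is multiplied by a number in $[0,1]$. After eliminating $V$ by Step 1, existence follows from \eqref{eq:heat} and the method of continuity.
\end{proof}

\subsection{Correcting approximate solutions.}
\begin{lemma}\label{l:nonlinear}
Let $n\ge n_0+2$ be even. Let $w_a=w'+w''$ satisfy \eqref{eq:BC}, with
\[
w'\in C^{n+1},\qquad w'(0)=w_0,\qquad w''\in X^{n+1,6},\qquad\cN(w_a)\in\cF^{n,n+1}.
\]
If $T$ is small in terms of these norms, then the unit ball of $\cW^{n,n}$ contains exactly one $v$ with $\cN(w_a+v)=0$.
\end{lemma}

\begin{proof}
Let $\cL_0[\hat v]$ be the operator in \eqref{eq:lin} with $\Lambda$ evaluated at $w_a+\hat v$. For $v=(r,V)$, write
$\cN(w_a+v)=\cN(w_a)+\cL_0[v]v+\mathcal Q(v)$.
By the mean value theorem, $\mathcal Q(v)$ has two kinds of terms. The first kind is a small coefficient times $V_y$ in the first equation, or times $V$ or $\nabla r$ in the second. The other kind is a smooth-plus-small coefficient times $r$, $\nabla r$ or $V$ in the first equation, or times $r$ in the second. Terms of the latter kind have one derivative to spare. So \eqref{eq:small} gives $\|\mathcal Q(v)\|_{\cF^{n,n}}\le CT^{1/2}$ on the unit ball, and the same bound holds for $\cN(w_a)$.

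By Proposition \ref{p:linear}, the map $\hat v\mapsto-\cL_0[\hat v]^{-1}(\cN(w_a)+\mathcal Q(\hat v))$ preserves the ball. The equation for the difference of two images has terms of the same kinds, including a difference of two values of $\Lambda$ multiplied by $V_y$. This $V_y$ is a small coefficient of order $n-2$. Proposition \ref{p:linear} with $n-2$ in place of $n$ shows that the map contracts in $\cW^{n-2,n-2}$. The ball is closed in that norm by weak compactness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:nonunique}(b)]
The time derivatives of a solution at $t=0$ are determined recursively: those of $\rho$ by \eqref{eq:N1}, and those of $R$ by inverting $\cT_0$. They are smooth, and those of $\rho$ are supported in $\operatorname{supp}\chi$. So the Taylor polynomials in $t$ satisfy \eqref{eq:BC}. Applying Lemma \ref{l:nonlinear} to one of high degree gives a solution $\bar w$ with any prescribed finite smoothness and with these Taylor coefficients to any prescribed order.

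Now let $n=n_0+2$, so that $m\ge n+4$. Any other $\mathcal C^m$ solution with the same initial state has the same first $n/2$ time derivatives at $t=0$. For small $T$, it therefore differs from $\bar w$ by an element of the unit ball of $\cW^{n,n}$. Lemma \ref{l:nonlinear} with $w_a=\bar w$ shows that this element is zero.
\end{proof}

Let $\cL$ be the linearization of $\cN$ at $\bar w$. We need to invert it with other weights as well.

\begin{lemma}\label{l:weights}
Fix $\bar n$, and take $\bar w$ sufficiently smooth and $T$ sufficiently small. For even $n\in[n_0,\bar n]$ and real $q\ge n_0$, the equation $\cL v=F\in\cF^{n,q}$ has a unique solution $v\in\cW^{n,q}$.
\end{lemma}

\begin{proof}
As in the proof of Lemma \ref{l:nonlinear}, $\cL$ differs from the operator in \eqref{eq:lin} by a map $\cW^{n,n}\to\cF^{n,n}$ of norm $O(T^{1/2})$. This settles $q=n$, with the same constant on every interval $(0,T')\subset(0,T)$. For $q>n$, multiply the squared estimate by $(T')^{n-q-1}$ and integrate in $T'$.

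For $n_0\le q<n$, use $\cL(tv)=t\cL v+(r,0)$, where $v=(r,V)$. If $v\in\cW^{n-2,q}$, the right side is in $\cF^{n,q+2}$. The case $(n,q+2)$ then gives $tv\in\cW^{n,q+2}$, that is, $v\in\cW^{n,q}$. We conclude by induction upward in $n$ and downward in $q$.
\end{proof}

\section{Non-uniqueness with diffusion.}\label{s:nonunique}
\subsection{A critical exponent on the axis.}
Let $\Lambda_*,D_*,K_*,G_*$ be the restrictions of $\partial_y\Lambda_0,D_0,K_0,G_0^y$ to $y=0$. For a density perturbation homogeneous of degree $\mu$ in $y$, balancing diffusion against route choice leads to the problem
\begin{equation}\label{eq:ODE}
J\sfb'+\bigl[(\mu-1)\Lambda_*+D_*+\eps^{-1}G_*K_*\bigr]\sfb=0,\qquad\sfb^A(1)=\sfb^B(-1)=0 .
\end{equation}
We call $\mu\ge1$ \emph{critical} if \eqref{eq:ODE} has a nonzero solution. For other $\mu\ge1$, the inhomogeneous problem is uniquely solvable.

\begin{lemma}\label{l:root}
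There is a largest critical exponent $\gamma$, and $|\gamma-N_*|\le\eta N_*/2$. The corresponding solution has $K_*\sfb\not\equiv0$.
\end{lemma}

\begin{proof}
By \eqref{eq:coef}, the bracket in \eqref{eq:ODE} equals $\kappa N_*\mathsf B$, where
\[
\mathsf B=\frac{\mu}{N_*}\,(\Id+O(\kappa))+\chi^2\Bigl(\frac M\beta+O(\kappa)\Bigr).
\]
Put $\mu_\pm=(1\pm\eta/2)N_*$. The boundary conditions give $\int\sfb\cdot J\sfb'\ge0$. For $\mu\ge\mu_+$ the quadratic form of $\mathsf B$ is positive, so $\mu$ is not critical. The same argument shows that $K_*\sfb\equiv0$ forces $\sfb=0$.

Now solve the ODE with $\sfb(-1)=(1,0)$, and let $\vartheta(x)$ be the polar angle of $(\sfb^A,-\sfb^B)$, with $\vartheta(-1)=0$. Then
\[
\vartheta'=\kappa N_*\bigl[\mathsf B_{21}\cos^2\vartheta+\mathsf B_{12}\sin^2\vartheta-(\mathsf B_{11}+\mathsf B_{22})\sin\vartheta\cos\vartheta\bigr].
\]
For both $\mu=\mu_\pm$, we have $\vartheta'>0$ when $\vartheta\equiv-\pi/4\pmod\pi$. For $\mu=\mu_+$ we also have $\vartheta'<0$ at $\vartheta=\pi/4$, so $\vartheta(1)\le\pi/4$. For $\mu=\mu_-$ and $|x|\le1/2$,
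\[
\vartheta'\ge\kappa N_*\Bigl[\frac{\alpha+\beta}\beta-\Bigl(1-\frac\eta2+\frac\alpha\beta\Bigr)-O(\kappa)\Bigr]\ge\frac{\kappa N_*\eta}4\ge4,
\]
so $\vartheta(1)\ge3\pi/4$. Hence $\vartheta(1)=\pi/2$ for some $\mu\in(\mu_-,\mu_+)$, and this $\mu$ is critical. The critical exponents form a closed bounded set, so there is a largest one.
\end{proof}

\subsection{A linearized solution with zero initial data.}
From now on,
\[
q=\gamma-2,\qquad n=n_0+2,\qquad\bar n=3n+2 .
\]
By Lemma \ref{l:root}, and since $N_*$ is large,
\begin{equation}\label{eq:gap}
\gamma+2\le n\le2q-6 .
\end{equation}

\begin{proposition}\label{p:null}
There is $v_1=(r_1,V_1)\in\cW^{n+2,q}$ with $\cL v_1=0$ and $r_1\notin L^2(0,T';H^n(\Sigma))$ for every $T'\in(0,T]$.
\end{proposition}

\begin{proof}
The weight $q$ is below the range of Lemma \ref{l:weights}. We will build an approximate solution whose error is a high time derivative of a function within that range.

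\emph{Step 1: self-similar functions.} Let $\cS^\nu$ consist of the functions on $t>0$, $|x|\le1$, $y\in\Rbb$ whose Fourier transform in $y$ is
\[
\hat f=|\xi|^{-\nu-1}\mathsf p(x,t\xi^2),\qquad\mathsf p\in C_c^\infty([-1,1]\times(0,\infty);\Rbb^2).
\]
Each is $t^{\nu/2}$ times an even Schwartz function of $y/\sqrt t$, smooth in $x$. We move them to $\Sigma$ with an even cutoff equal to one near $y=0$; the resulting errors vanish to infinite order at $t=0$. Then $\cS^\nu\subset X^{j,\nu}$ and $\partial_y\cS^\nu\subset X^{j,\nu-1}$ for all $j$.

Multiplication by $t$ or $y^2$ raises $\nu$ by two, and $y\cS^\nu\subset\partial_y\cS^{\nu+2}$. The operators $\partial_t$ and $\partial_y^2$ lower $\nu$ by two, while $\partial_x$ and $y\partial_y$ preserve it. Define the moments $\langle f\rangle_j(x)=\int\tau^j\mathsf p(x,\tau)\,d\tau$. Integration by parts gives
\begin{equation}\label{eq:moments}
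\langle f_{yy}\rangle_j=-\langle f\rangle_j,\qquad
\langle f_t\rangle_j=-j\langle f\rangle_{j-1},\qquad
\langle yf_y\rangle_j=(\nu+2+2j)\langle f\rangle_j .
\end{equation}
The moments with $0\le j<n$ can be prescribed freely, by taking $\mathsf p=\sum_j\langle f\rangle_j(x)\mathsf p_j(\tau)$ with bump functions $\mathsf p_j$ dual to the monomials. If they all vanish, then $f\in\partial_t^n\cS^{\nu+2n}$.

\emph{Step 2: the approximate solution.} Apply $\cL$ to $(r,V)$ with $V=\phi_y$ and $r,\phi\in\cS^\nu$, and expand the coefficients of $\cL$ in powers of $t$ and $y$. The leading part is
\[
\cL_*(r,V)=\bigl(r_t-\eps r_{yy}-K_*V_y,\ \ JV_x+\Lambda_*yV_y+D_*V-G_*r_y\bigr)\in\cS^{\nu-2}\times\partial_y\cS^\nu .
\]
By the reflection symmetry, every other term lies in such a product with $\nu$ increased by a positive even integer.

Suppose we want $\cL_*(r,\phi_y)$ to match a given $(f,F_y)\in\cS^{\nu-2}\times\partial_y\cS^\nu$ in the first $n$ moments of $f$ and $F$. Put $\sa_j=\langle r\rangle_j$, $\sfb_j=\langle\phi\rangle_j$ and $\mu=\nu+2+2j$. Since $y\phi_{yy}=\partial_y(y\phi_y-\phi)$, the conditions are, by \eqref{eq:moments},
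\begin{equation}\label{eq:recursion}
\eps\sa_j+K_*\sfb_j=j\sa_{j-1}+\langle f\rangle_j,\qquad
J\sfb_j'+\bigl((\mu-1)\Lambda_*+D_*\bigr)\sfb_j-G_*\sa_j=\langle F\rangle_j .
\end{equation}
Eliminating $\sa_j$ gives the inhomogeneous form of \eqref{eq:ODE}. So \eqref{eq:recursion} is solvable, with the boundary conditions on $\sfb_j$, whenever $\mu>\gamma$.

We start with $\nu=q$ and $f=F=0$. For $j=0$ we have $\mu=\gamma$. We take $\sfb_0$ from Lemma \ref{l:root} and $\sa_0=-K_*\sfb_0/\eps\not\equiv0$, and then solve for $j=1,\dots,n-1$. Next we treat $\nu=q+2,\dots,q+2n-2$ in turn, cancelling the first $n$ moments of the errors of that degree left by earlier terms. At all these later steps $\mu>\gamma$.

Near $x=\pm1$, the Taylor coefficients multiplying $V$ and $V_y$ in the first equation vanish, because those of the background density do. By induction, every $\sa_j$ vanishes there. So the sum $\tilde v=(\tilde r,\tilde V)$ of all the terms satisfies \eqref{eq:BC}. If $\bar w$ is smooth enough, we have obtained
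\[
\tilde v\in\cW^{\bar n,q},\qquad\cL\tilde v=\partial_t^nF_1+F_2,\qquad F_1,F_2\in\cF^{\bar n,\,q+2n}.
\]

\emph{Step 3: the correction.} Let $\cL^{(i)}$ be obtained by differentiating the coefficients of $\cL$ $i$ times in $t$. Leibniz's rule gives
\[
\cL\sum_{j=0}^n\partial_t^jz_j=\sum_{j=0}^n\partial_t^j\Bigl[\cL z_j+\sum_{i=1}^{n-j}(-1)^i\binom{j+i}i\cL^{(i)}z_{j+i}\Bigr].
\]
We require the bracket to be $F_1$ for $j=n$, to be $F_2$ for $j=0$, and to vanish otherwise. Each $\cL^{(i)}$ maps $\cW^{n',q'}$ to $\cF^{n'-2,q'-1}$. So Lemma \ref{l:weights} solves these equations for $j=n,n-1,\dots,0$, with
\[
z_j\in\cW^{n+2+2j,\ q+n+j}.
\]
In particular $\partial_t^jz_j\in\cW^{n+2,q}$. Then $v_1=\tilde v-\sum_j\partial_t^jz_j$ lies in $\cW^{n+2,q}$ and solves $\cL v_1=0$.

\emph{Step 4: the correction does not cancel $\tilde v$.} Let $\omega\in C_c^\infty([0,T'))$ equal one near $0$. The density component of each $z_j$ is in $L^2H^n$. Integrating by parts in $t$, with no boundary terms by \eqref{eq:sob}, we get $\int\omega\,(\tilde r-r_1)\,dt\in H^n(\Sigma)$. On the other hand, before the cutoff in $y$, the Fourier transform of $\int\omega\,\tilde r\,dt$ equals
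\[
|\xi|^{-\gamma-1}\bigl(\sa_0(x)+O(\xi^{-2})\bigr)\qquad\text{as }|\xi|\to\infty,
\]
where $\sa_0\not\equiv0$ is the moment chosen first. The cutoff changes this integral by a function in every Sobolev space. Since $n\ge\gamma+2$, the integral is not in $H^n$. Hence $\int\omega\,r_1\,dt\notin H^n(\Sigma)$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:nonunique}(a).}
For $\theta\in[-1,1]$ let $w_a=\bar w+\theta v_1$. Since $\cN(\bar w)=0$ and $\cL v_1=0$, the residual $\cN(w_a)$ is at least quadratic in $v_1$ and $\nabla v_1$. These lie in $X^{n,q-2}$. By \eqref{eq:prod} and \eqref{eq:gap},
\[
\cN(w_a)\in X^{n,2q-6}\times X^{n,2q-6}\subset\cF^{n,n+1}.
\]
This is where we need the threshold of Proposition \ref{p:linear} to be close to $\gamma$. Lemma \ref{l:nonlinear} now gives exact solutions
\[
w^\theta=\bar w+\theta v_1+v^\theta,\qquad v^\theta\in\cW^{n,n},
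\]
on a common time interval. If the densities of $w^\theta$ and $w^{\theta'}$ agreed on $[0,T']$, then $(\theta-\theta')r_1$ would be in $L^2(0,T';H^n)$. Proposition \ref{p:null} forces $\theta=\theta'$.

By \eqref{eq:sob}, all derivatives of $w^\theta-\bar w$ of order less than $\gamma-5$ are continuous and vanish at $t=0$. Since $\gamma-5>(1-\eta)N_*$, the solutions have the stated regularity and the same initial state. Each density solves a linear parabolic equation with $C^1$ drift, so it is nonnegative. For small $\delta$ and $T$, the densities are also safe.

By \eqref{eq:HJI}, $\varphi^i$ decreases at rate at most one along any admissible path of crowd $i$, and at rate exactly one along $u^i$. The integral curves of $u^i$ move monotonically in $x$ to $\Gamma^i$, and by symmetry they do not cross the walls. So $\varphi^i$ is the minimal travel time.

Finally, let $R$ and $R'$ solve \eqref{eq:N2}--\eqref{eq:BC} with the same $\rho$, and let both states be $C^1$-close to $w_0$. Then $\cT_0(R-R')=e\,(R-R')$ for a uniformly small matrix $e$, and \eqref{eq:global} gives $R=R'$. \qed

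\section{Conclusions.}\label{s:conclude}
We have shown that the pointwise consistency criterion of \cite{CV} does not make the two-crowd evolution well-posed. Without diffusion, generic positive safe $C^m$ data in a corridor have no solution with more than $m/2$ derivatives. With small diffusion, there are $C^\infty$ data with a continuum of classical solutions. Both proofs rely on the same effect of the disagreement penalty: an oncoming pedestrian delays a walker more than a companion does.

Several questions remain. Theorem \ref{t:nonexist} does not exclude rougher weak solutions, and it says nothing about $C^\infty$ data. Theorem \ref{t:nonunique} concerns short times and symmetric data, for which both crowds share a path along the axis. We do not know whether non-uniqueness persists without such a path. Numerical schemes also smooth the Hamilton-Jacobi-Isaacs equations, and our theorems do not apply to them directly. It would be useful to learn which solution, if any, they select under grid refinement, and how the width of the computed lanes depends on that smoothing.

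\appendix
\section{Derivation of the diagonal form}\label{a:normal}
We prove Lemma \ref{l:normal}. Let $\Phi=(\varphi^A,\varphi^B)^T$ and $U=\Phi_y$. With the coordinate vectors $e_x=(L,0)$ and $e_y=(xL',1)$, equation \eqref{eq:PQ} reads
\[
\Phi_x=-(e_x\cdot P,\ e_x\cdot Q)^T,\qquad U=-(e_y\cdot P,\ e_y\cdot Q)^T .
\]
For $\kappa=0$ and $\rho=0$ we have $U=-(\sin a,\sin b)^T$. So $U$ determines the angles near $(0,\pi)$, and $J\Phi_x+H(x,y,\rho,U)=0$ for a smooth $H$. Differentiating in $y$ gives
\begin{equation}\label{eq:U}
JU_x+\partial_y[H(x,y,\rho,U)]=0,\qquad U^A|_{x=1}=U^B|_{x=-1}=0 .
\end{equation}
Conversely, $\Phi$ is recovered from a solution of \eqref{eq:U} by integrating $-JH$ in $x$ from the exits. For $\rho\equiv0$ the two equations are uncoupled. For $\kappa=0$ and $U=0$ we have $\psi=\pi$ and $H=-(g,h)^T$.

The eigenvalues of $JH_U$ coincide in head-on flow, but its eigenvectors can still be chosen smoothly. By \eqref{eq:dP}, for any fixed vector $e$,
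\[
d(e\cdot P,\ e\cdot Q)^T=\bigl[(e\cdot u^{A\perp})M_1+(e\cdot u^{B\perp})M_2\bigr](da,db)^T,
\]
where
\[
M_1=\begin{pmatrix}g(1+kc+k^2s^2)&-gk^2s^2\\-hl&0\end{pmatrix},\qquad
M_2=\begin{pmatrix}0&-gk\\-hl^2s^2&h(1+lc+l^2s^2)\end{pmatrix}.
\]
Taking $e=e_x$ and $e=e_y$ shows that $JH_U=-\partial\Phi_x/\partial U$ is a rational function, with scalar coefficients, of $\Pi=M_1(M_1+M_2)^{-1}$. At $\rho=0$ we have $\Pi=\diag(1,0)$. So for small $\rho$, the matrix $\Pi$ has two smooth eigendirections close to the coordinate axes, and they diagonalize $JH_U$.

For fixed $(x,y,\rho)$, let $R^A$ be constant along the integral curves of the nearly vertical eigendirection in the $U$-plane, with $R^A=U^A$ on $\{U^B=0\}$. Define $R^B$ symmetrically. Then $R=U$ at $\rho=0$, $R=0$ at $U=0$, and $R_UJH_U=J\Lambda R_U$ with $\Lambda$ smooth and diagonal. The chain rule turns \eqref{eq:U} into \eqref{eq:N2}, with
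\[
G^x=JR_\rho,\qquad G^y=\Lambda R_\rho-JR_UJH_\rho .
\]
The boundary conditions are unchanged because $\rho=0$ at $x=\pm1$. Both $H$ and $\Pi$ are invariant under $(y,U)\mapsto(-y,-U)$, so $R$ changes sign under this map.

The functions $R$ and $H$ are even in $\rho$. Hence $R_\rho=O(|\rho||U|)$, $R_U=\Id+O(|\rho|^2)$, and $-H_\rho=Y(\rho)+O(|\rho|(\kappa+|\rho|+|U|))$. This gives the bounds on $G^x$ and $G^y$.

Finally, expand the divergences in \eqref{eq:cons} and eliminate $R_x$ using \eqref{eq:N2}. This gives \eqref{eq:N1}, where every term of $E_1$ contains $\rho$ or $\nabla\rho$, and $K$ is $\diag(\rho)$ times a smooth matrix. For $\kappa=0$ and $\rho=0$, the second component of $u^i$ is $-R^i$, and $\Lambda=0$ at $R=0$. So that matrix equals $\Id$ when $\kappa$, $\rho$ and $R$ all vanish, which gives the bound on $K$. \qed

\end{document}
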